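\documentclass{article}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amsthm,amssymb,framed}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\Arg}{{\rm Arg}\,}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Closest solution of under-determined equations: attainable distance, choice of norm and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An under-determined equation $P(x)=0$ has many solutions, and Polyak and Tremba asked for an algorithm that finds the one closest to the initial point. We determine how well this can be done with polynomially many evaluations of $P$ and $P'$. The derivative is assumed to be $L$-Lipschitz and uniformly surjective with constant $\mu$ on all of $\R^n$, and both constants are known. Let lengths be measured in units of $\mu/L$, and let a solution exist within a given distance $r$. Then the infimum of the distances that can be guaranteed is $r$ for the $\ell_1$ norm, $r+\frac12(r-1)_+^2$ for the Euclidean norm, and $r+r^2$ for the $\ell_\infty$ norm. The last two values are approached with a number of evaluations independent of $n$, while any fixed improvement needs $2^{\Omega(n)}$ evaluations, even for one equation and for randomized methods. For the other $\ell_p$ norms we find the excess over $r$ up to a factor depending on $p$. We also show that in the Euclidean norm the basic Newton method of Polyak and Tremba can converge to a solution at a distance exponential in $r$.
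\end{abstract}

\section{Introduction}

Let $P:\R^n\to\R^m$, $m\le n$, be a differentiable map. We deal with the equation
\begin{equation}\label{eq:main}
P(x)=0 .
\end{equation}
Throughout, $P'$ is Lipschitz with constant $L$ and uniformly surjective with constant $\mu$ on the whole space, and $L,\mu$ are known (see Section~\ref{sec:prelim}). Polyak and Tremba \cite{PT} solve \eqref{eq:main}, for arbitrary norms in $\R^n$ and $\R^m$, by the Newton method
\begin{equation}\label{eq:newton}
x^{k+1}=x^k-\alpha_kz^k,\qquad z^k\in\Arg\min\{\|z\|:P'(x^k)z=P(x^k)\}.
\end{equation}
Their basic step-size is $\alpha_k=\min\{1,\mu^2/(L\|P(x^k)\|)\}$. They also prove that small steps lead to a solution whose distance from $x^0$ exceeds $\|P(x^0)\|/\mu$ by at most an arbitrarily small amount.

This estimate is expressed through the initial residual. It may be much larger than the distance to the closest solution,
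\begin{equation}\label{eq:closest}
d=\min\{\|x-x^0\|:P(x)=0\}.
\end{equation}
The difference matters when the norm is a cost, as in the minimal-fuel control example of \cite{PT}. An algorithm for \eqref{eq:closest} is the second open problem in \cite[Section~7]{PT}.

Our goal is to find how far the distance estimate can be improved by any method. Take $\mu/L$ as the unit of length, equip $\R^n$ with the $\ell_p$ norm, and suppose that $d\le r$ for a given $r$. Let $\Phi_p(r)$ be the infimum of the distances within which a solution can be found using a number of evaluations of $P,P'$ that is polynomial in $n$. Only evaluations are counted. The formal definition is in Section~\ref{sec:prelim}.

The paper makes three contributions.
\begin{enumerate}
\item For the three norms singled out in \cite{PT} we obtain the exact answer:
\begin{equation}\label{eq:three}
\Phi_1(r)=r,\qquad \Phi_2(r)=r+\tfrac12(r-1)_+^2,\qquad \Phi_\infty(r)=r+r^2 ,
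\end{equation}
where $t_+=\max\{t,0\}$. The value $r+r^2$ can be approached in every norm by one regularized step followed by damped Newton steps. In $\ell_\infty$ no method with $2^{o(n)}$ evaluations improves on this by a fixed amount. The Euclidean norm has the same jump from dimension-free to exponential cost at $\Phi_2(r)$. In $\ell_1$ a fixed small excess $\eps$ costs $n^{\Theta(r^2/\eps)}$ evaluations; here our method has a non-convex auxiliary problem.

\item For the remaining $p$, up to factors depending only on $p$,
\begin{equation}\label{eq:allp}
\Phi_p(r)-r\asymp
\begin{cases}
(r-p+1)_+^2, & 1<p<2,\\
\min\{r^2,\ r^{2(p-1)/(p-2)}\}, & 2<p<\infty .
\end{cases}
\end{equation}
Thus for $1<p\le2$ the excess vanishes exactly when $r\le p-1$, and for $p>2$ it never vanishes.

\item In the Euclidean norm, the worst-case distance reached by method \eqref{eq:newton} with the basic step-size is $e^{\Theta(r)}$ as $r\to\infty$. The example has two equations and four variables.
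\end{enumerate}

Let us compare these statements with earlier work. The cost of finding \emph{some} solution has been studied recently in Euclidean norms. Shi and Wang \cite{SW} proved a lower bound of order $L\|P(x^0)\|/\mu^2$ for deterministic methods, with regularity required at the query points only. Yudin and Gasnikov \cite{YG} proved it under global regularity, for methods that move in the span of the observed Jacobian rows. These bounds match the number of damped steps in \cite{PT} and in Nesterov's method \cite{Nes07}. They do not address which solution is found. Gauss--Newton methods aimed at \eqref{eq:closest} were proposed in \cite{CKB,PR}; as far as we know, they come without global distance guarantees.

The closest positive result is due to Singla and Feizi \cite{SF}. For one equation and the Euclidean norm they note that the Lagrangian of \eqref{eq:closest}, with squared distance, is convex for small multipliers. If its minimizer is feasible, it is a closest solution. The geometric counterpart is the positive reach of regular level sets \cite{Fed}. So the equality $\Phi_2(r)=r$ for $r\le1$ should be regarded as essentially known, and our Euclidean algorithm uses the same convexity. The new part is the exact value beyond this range, together with the other norms. The closest lower bounds we know are those of Nelson et al.\ \cite{Nel}. They look for a nearest point outside a convex set by membership queries, and they also find polynomial cost for $\ell_1$ and exponential cost for $p>1$. Their model has no derivatives and no smoothness.

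Several of our tools are borrowed. The algorithms use the upper model of \cite{Nes07}, see also \cite{DP}, and the Bregman argument of \cite{CT}. For $\ell_1$ we adapt Bernstein approximation on the simplex \cite{Nes03,dKHE,dKLS}. Lower bounds by hidden perturbations go back to \cite{NY}. Our $\ell_\infty$ example looks symmetric to the method, as in Vondr\'ak's symmetry gap technique \cite{Von}, and our treatment of distant queries is related to the soft projection of \cite{CDHS}. The difficulty here is to keep both $L$ and $\mu$ sharp on the whole space.

Section~\ref{sec:prelim} fixes the model. Algorithms are presented in Section~\ref{sec:alg}. The main Section~\ref{sec:lower} contains the lower bounds and the proof of \eqref{eq:three} and \eqref{eq:allp}. Newton method is examined in Section~\ref{sec:newton}, and open questions are listed in Section~\ref{sec:concl}.

\section{Preliminaries and attainable distance}\label{sec:prelim}

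The spaces $\R^n,\R^m$ are normed, $\|\cdot\|_*$ denotes the dual norm, and matrices carry the induced norm. We use the following assumptions.

\medskip
$\mathbf{A}.$ $\|P'(x)-P'(y)\|\le L\|x-y\|$ for all $x,y\in\R^n$.

$\mathbf{B}.$ $\|P'(x)^Th\|_*\ge\mu\|h\|_*$ for all $x\in\R^n$, $h\in\R^m$, where $\mu>0$.
\medskip

\noindent The substitution
\begin{equation}\label{eq:scale}
\widetilde P(x)=\frac{L}{\mu^2}P\Big(x^0+\frac{\mu}{L}x\Big)
\end{equation}
multiplies distances by $L/\mu$ and gives $L=\mu=1$, $x^0=0$. We adopt this normalization unless stated otherwise. A closest solution is denoted by $x^*$, so $\|x^*\|=d$.

By $\mathbf A$, the linearization $\Lambda_y(x)=P(y)+P'(y)(x-y)$ satisfies
\begin{equation}\label{eq:taylor}
\|P(x)-\Lambda_y(x)\|\le\tfrac12\|x-y\|^2 .
\end{equation}
By $\mathbf B$, every system $P'(x)z=b$ has a solution with $\|z\|\le\|b\|$, see \cite[Lemma~3.1]{PT}. Write $u_k=\|P(x^k)\|$ and consider the step-sizes
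\begin{equation}\label{eq:theta}
\alpha_k=\min\{1,\theta/u_k\},\qquad 0<\theta\le1 .
\end{equation}
The case $\theta=1$ is Algorithm~1 of \cite{PT}. The next lemma is a variant of the estimates in that paper.

\begin{lemma}\label{lem:finish}
Under $\mathbf A,\mathbf B$, method \eqref{eq:newton}, \eqref{eq:theta} converges to a solution from any point $y$. Its trajectory has length at most $(1+\theta)\|P(y)\|$. At most $2\|P(y)\|/\theta$ steps are damped, and after them $u_k\le1$ and $u_{k+1}\le u_k^2/2$.
\end{lemma}

\begin{proof}
The $k$-th step has length at most $\alpha_ku_k\le\theta$. By \eqref{eq:taylor},
\[
u_{k+1}\le(1-\alpha_k)u_k+\tfrac12\alpha_k^2u_k^2\le u_k-(1-\theta/2)\alpha_ku_k .
\]
Hence $\sum_k\alpha_ku_k\le\|P(y)\|/(1-\theta/2)\le(1+\theta)\|P(y)\|$. A damped step reduces $u_k$ by at least $\theta/2$. Once $u_k\le\theta$, all steps have $\alpha_k=1$.
\end{proof}

We measure the quality of a point by
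\[
V(x)=\|x\|+\|P(x)\| .
\]
If $V(x)\le R$, then Lemma~\ref{lem:finish} leads from $x$ to a solution of norm at most $(1+\theta)R$. This takes at most $2R/\theta$ damped steps, followed by quadratic convergence. Conversely, an approximate solution with norm at most $R$ and residual at most $\tau$ has $V\le R+\tau$. So bounds for $V$, in both directions, are bounds for the distance to a computed solution. In particular $\min V=d$.

Let $\cP_p(r)$ be the class of maps satisfying $\mathbf A,\mathbf B$ with $L=\mu=1$ and $d\le r$, where $\R^n$ has the $\ell_p$ norm and $\R^m$ has any norm. A \emph{method} knows the norms and $r$. It evaluates the pair $(P,P')$ at points of $\R^n$ chosen adaptively and possibly at random, and then returns a point $\wh x$.

Call $R$ \emph{attainable} if there are a polynomial $N(n)$ and a method which, on every map of $\cP_p(r)$, makes at most $N(n)$ evaluations and achieves $V(\wh x)\le R$ with probability at least $1/2$. Define $\Phi_p(r)$ as the infimum of attainable $R$. The equation $x_1=r$ shows that $\Phi_p(r)\ge r$.

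\section{Algorithms}\label{sec:alg}

\subsection{Method for an arbitrary norm}

The first method evaluates $P,P'$ once and solves one convex problem.

\begin{framed}
\noindent Algorithm 1 (One regularized step)
\[
\wh x\in\Arg\min_x\big\{\|x\|+\|\Lambda_0(x)\|+\tfrac12\|x\|^2\big\}.
\]
\end{framed}

\begin{theorem}\label{thm:one}
Under $\mathbf A,\mathbf B$ and for arbitrary norms, Algorithm~1 gives $V(\wh x)\le d+d^2$.
\end{theorem}

\begin{proof}
By \eqref{eq:taylor} the minimized function majorizes $V$. Also $\|\Lambda_0(x^*)\|\le d^2/2$, so its value at $x^*$ is at most $d+d^2$.
\end{proof}

Exponentially many evaluations remove the excess. The ball of radius $r\ge d$ has a $\delta$-net with at most $(1+2r/\delta)^n$ points. Minimize $\|x\|+\|\Lambda_y(x)\|+\frac12\|x-y\|^2$ over all $x$ and all $y$ in the net. The same proof gives
\begin{equation}\label{eq:net}
V(\wh x)\le d+\delta^2\quad\text{with at most }(1+2r/\delta)^n\text{ evaluations.}
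\end{equation}

\subsection{Method for $1<p<\infty$}

Put
\[
\omega(x)=\frac{\|x\|_p^2}{2(p-1)}\quad(1<p\le2),\qquad
\omega(x)=\frac{\|x\|_p^p}{p\,r^{p-1}}\quad(2<p<\infty),
\]
and $D(x,y)=\omega(x)-\omega(y)-(\nabla\omega(y),x-y)$.

\begin{framed}
\noindent Algorithm 2 (Anchored method)
\[
x^{k+1}\in\Arg\min_x\big\{\|\Lambda_{x^k}(x)\|+\omega(x)+D(x,x^k)\big\},\quad k=0,\dots,N-1 .
\]
Return the point $\wh x\in\{x^1,\dots,x^N\}$ with the least value of $F=\|P\|+\omega$.
\end{framed}

The method uses $N+1$ evaluations. For $p=2$ the last two terms equal $\|x-x^k/2\|^2$ up to a constant. This is the step of \cite{Nes07} with the proximal centre moved halfway back to the initial point.

\begin{theorem}\label{thm:anch}
Let $P\in\cP_p(r)$ and $d_N=d\sqrt{1+2/N}$. Then Algorithm~2 gives
\begin{align*}
V(\wh x)&\le d_N+\frac{(d_N-p+1)_+^2}{2(p-1)}, && 1<p\le2,\\
V(\wh x)&\le r+\frac rN+C_p\,r^{2(p-1)/(p-2)}, && 2<p<\infty,
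\end{align*}
where $C_p$ depends only on $p$.
\end{theorem}

\begin{proof}
We first find $\gamma\ge0$ such that
\begin{equation}\label{eq:breg}
D(x,y)\ge\tfrac12\|x-y\|^2-\gamma\quad\text{for all }x,y .
\end{equation}
For $p\le2$ the function $\frac12\|x\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$, see \cite{BCL}. Hence we can take $\gamma=0$. For $p>2$ we use the scalar inequality $(|a|^{p-2}a-|b|^{p-2}b)(a-b)\ge2^{2-p}|a-b|^p$. Integrating it along the segment $[y,x]$ gives $D(x,y)\ge2^{2-p}\|x-y\|^p/(pr^{p-1})$. So we can take
\[
\gamma=\max_{s\ge0}\Big(\frac{s^2}2-\frac{2^{2-p}s^p}{p\,r^{p-1}}\Big)=\frac{C_p}2\,r^{2(p-1)/(p-2)} ,
\]
where the last equality defines $C_p$.

Let $M_k$ be the function minimized at step $k$. By \eqref{eq:taylor} and \eqref{eq:breg},
\[
F(x^{k+1})\le M_k(x^{k+1})+\gamma,\qquad M_k(x^*)\le\omega(x^*)+2D(x^*,x^k)+\gamma .
\]
Since $M_k-2\omega$ is convex, the optimality of $x^{k+1}$ implies $M_k(x^{k+1})+2D(x^*,x^{k+1})\le M_k(x^*)$. Combine the three inequalities and average over $k$. As $D(x^*,0)=\omega(x^*)$, we obtain
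\[
F(\wh x)\le(1+2/N)\,\omega(x^*)+2\gamma .
\]

For $p\le2$ put $t=\|\wh x\|$. The last inequality gives $t\le d_N$ and $V(\wh x)\le t+(d_N^2-t^2)/(2(p-1))$. The maximum over $t$ is attained at $t=\min\{d_N,p-1\}$ and equals the stated bound.

For $p>2$, Young's inequality gives $\|x\|\le\omega(x)+r(1-1/p)$. Hence $V\le F+r(1-1/p)$, and it remains to use $\omega(x^*)\le r/p$.
\end{proof}

\subsection{Method for the $\ell_1$ norm}

For $\|x\|_1\le r$ let $Y$ be the random vector equal to $r\,{\rm sign}(x_i)e_i$ with probability $|x_i|/r$, $i=1,\dots,n$, and to zero otherwise. Thus $\E Y=x$. With independent copies $Y_j$ of $Y$, define
\[
B_k(x)=\E P\big((Y_1+\dots+Y_k)/k\big).
\]
This continuous function is determined by the values of $P$ on a fixed grid of at most $(2n+1)^k$ points.

\begin{framed}
\noindent Algorithm 3 (Sparse grid)
\[
\wh x\in\Arg\min\{\|x\|_1+\|B_k(x)\|:\|x\|_1\le r\}.
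\]
\end{framed}

This auxiliary problem is not convex, and we make no claim about its arithmetic cost.

\begin{theorem}\label{thm:grid}
For $P\in\cP_1(r)$, Algorithm~3 gives $V(\wh x)\le d+4r^2/k$.
\end{theorem}

\begin{proof}
Let $S_j=(Y_1+\dots+Y_j+(k-j)x)/k$. The increment $S_j-S_{j-1}$ is independent of $S_{j-1}$, has mean zero, and has norm at most $2r/k$. By \eqref{eq:taylor}, $\|\E P(S_j)-\E P(S_{j-1})\|\le2r^2/k^2$. Summation gives $\|B_k(x)-P(x)\|\le2r^2/k$. Apply this estimate at $\wh x$ and at $x^*$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

All examples in this section have $m=1$, with the absolute value as the norm of the residual. Each one is a random function $f_\xi$ which has a root near the origin and is hard to distinguish from a fixed function $f_0$ without such roots.

\begin{lemma}\label{lem:hide}
Let $\R^n$ have the $\ell_p$ norm, and let $\xi$ be a random element of a finite set. Suppose that differentiable functions $f_0,f_\xi:\R^n\to\R$ have the following properties.
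\begin{enumerate}
\item[(i)] All $f_\xi$ satisfy $\mathbf A,\mathbf B$ with common constants $L\ge1\ge\mu$, and each has a root of norm at most $\mu r/L$.
\item[(ii)] $\|x\|+|f_0(x)|\ge c$ for all $x$.
\item[(iii)] For every $x$, with probability at least $1-\delta$, the functions $f_\xi$ and $f_0$ coincide near $x$.
\end{enumerate}
Then for every method with $N$ evaluations there is a scalar equation in $\cP_p(r)$ on which $\Pr\{V(\wh x)<c\}\le(N+1)\delta$.
\end{lemma}

\begin{proof}
Apply \eqref{eq:scale} to all the functions. By (i), $\widetilde f_\xi\in\cP_p(r)$. Property (iii) is unchanged. Property (ii) is preserved, since for $y=\mu x/L$
\[
\|x\|+|\widetilde f_0(x)|=\frac L\mu\Big(\|y\|+\frac{|f_0(y)|}\mu\Big)\ge c .
\]
Fix the random choices of the method and answer its queries according to $\widetilde f_0$. This produces at most $N+1$ points, including the output, and they do not depend on $\xi$. With probability at least $1-(N+1)\delta$, the function $\widetilde f_\xi$ coincides with $\widetilde f_0$ near all of them. In that case the run on $\widetilde f_\xi$ is the same, and $V(\wh x)\ge c$. Averaging over the random choices of the method shows that some $\xi$ has the required property.
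\end{proof}

The proof applies equally if an evaluation returns all existing higher derivatives.

To verify (iii) we use Hoeffding's inequality \cite{Hoe}. If independent variables $X_i$ take values in intervals of lengths $l_i$, then for $\tau>0$
\[
\Pr\Big\{\sum_i(X_i-\E X_i)\ge\tau\Big\}\le\exp\Big(-2\tau^2\Big/\sum_i l_i^2\Big).
\]
Queries far from the origin are handled by the weight
\[
w(x)=\sqrt{1+\lambda^2\|x\|_2^2},\qquad\lambda=\min\{1,n^{1/p-1/2}\}.
\]
We have $\lambda\|h\|_2\le\|h\|_p$ and $0\preceq w''(x)\preceq\lambda^2I/w(x)$. Therefore
\begin{equation}\label{eq:w}
|w'(x)h|\le\|h\|_p,\qquad|w''(x)[h,\tilde h]|\le\frac{\|h\|_p\|\tilde h\|_p}{w(x)} .
\end{equation}
Adding variables on which the functions do not depend preserves (i)--(iii). We may therefore impose divisibility conditions on $n$.

\subsection{The $\ell_\infty$ norm}

The proof of Theorem~\ref{thm:one} loses $d^2/2$ twice, once at $x^*$ and once at $\wh x$. We show that both losses are unavoidable.

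\begin{theorem}\label{thm:inf}
Let $0<\eps<r$. There are $\beta>0$ and $n_0$, depending only on $r,\eps$, with the following property. For $n\ge n_0$ and every method with $N$ evaluations, there is a scalar equation in $\cP_\infty(r)$ with $n$ variables on which
\[
\Pr\{V(\wh x)\le r+r^2-\eps\}\le(N+1)e^{-\beta n}.
\]
\end{theorem}

The example is built from a piecewise quadratic function of two variables. For $u\ge0$ put
\[
G(s,u)=
\begin{cases}
\frac12s^2-u^2, & s\le u,\\[1mm]
-\frac12(2u-s)^2, & u\le s\le2u,\\[1mm]
0, & s\ge2u .
\end{cases}
\]
For $u<0$ put $G(s,u)=G(s,0)=\frac12(-s)_+^2$.

\begin{lemma}\label{lem:G}
The function $G$ is continuously differentiable on $\R^2$, and
\begin{equation}\label{eq:G}
-2u_+\le G_u\le0,\qquad 2G_s+G_u\le0 .
\end{equation}
The gradient of $H(a,b)=G(a+b,b)$ is $1$-Lipschitz from $\ell_1$ to $\ell_\infty$.
\end{lemma}

\begin{proof}
On the three pieces with $u\ge0$, the gradient $(G_s,G_u)$ equals $(s,-2u)$, $(2u-s)(1,-2)$ and $(0,0)$. For $u\le0$ it equals $(\min\{s,0\},0)$. The values and the gradients agree on the common boundaries, and \eqref{eq:G} is read off these formulas.

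The non-zero pieces of $H$ are
\[
\tfrac12(a^2+2ab-b^2),\qquad-\tfrac12(a-b)^2,\qquad\tfrac12(a+b)^2 .
\]
All entries of their Hessians are $\pm1$. So $\nabla H$ is continuous and piecewise linear, and each piece has norm at most $1$ from $\ell_1$ to $\ell_\infty$.
\end{proof}

The term $-u^2$ alone would give the Lipschitz constant $2$. The convex term $s^2/2$ reduces it to $1$, and the middle piece allows both terms to be switched off for $s\ge 2u$.

\begin{proof}[Proof of Theorem~\ref{thm:inf}]
Put $c=r+r^2-\eps/2$ and choose $r_1\in(0,r)$ with $r_1+r_1^2>c$. An integer $J\ge3$ and a number $\eta\in(0,1/2]$ will be chosen below. Let $n=Jk$, and arrange the variables $x_{ij}$ in $k$ blocks of size $J$. In block $i$ mark an index $\xi_i$, uniformly and independently. Define the linear functions
\[
q(x)=\frac1n\sum_{i,j}x_{ij},\qquad q_\xi(x)=\frac1k\sum_ix_{i\xi_i},\qquad
a=\frac{q+q_\xi}2,\qquad b=\frac{q-q_\xi}2 .
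\]
They satisfy
\begin{equation}\label{eq:ab}
|a(h)|+|b(h)|=\max\{|q(h)|,|q_\xi(h)|\}\le\|h\|_\infty .
\end{equation}
Let $v$ have entries $-1$ in the marked positions and $+1$ elsewhere. Then $q(v)=1-2/J$ and $b(v)=(q(v)+1)/2$. With $w(x)=(1+\|x\|_2^2/n)^{1/2}$, set
\begin{align*}
f_\xi(x)&=c-q(x)+G\big(q(x)-r_1,\ b(x)-\eta w(x)\big),\\
f_0(x)&=c-q(x)+\tfrac12(r_1-q(x))_+^2 .
\end{align*}
Property (ii) holds because $\|x\|_\infty+|f_0(x)|\ge q(x)+f_0(x)\ge c$.

\emph{Condition $\mathbf B$.} Differentiating along $v$ gives
\[
f_\xi'(x)v=-q(v)+\frac{q(v)}2(2G_s+G_u)+G_u\Big(\frac12-\eta w'(x)v\Big).
\]
The last two terms are non-positive by \eqref{eq:G} and \eqref{eq:w}. Since $\|v\|_\infty=1$, condition $\mathbf B$ holds with $\mu=1-2/J$.

\emph{Condition $\mathbf A$.} Write $f_\xi=c-q+H\circ T$, where $T=(a-r_1+\eta w,\ b-\eta w)$. By \eqref{eq:ab} and \eqref{eq:w}, $\|T'(x)h\|_1\le(1+2\eta)\|h\|_\infty$. Fix $h,\tilde h$ of unit $\ell_\infty$ norm. The function
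\[
x\mapsto f_\xi'(x)h=-q(h)+\big(\nabla H(T(x)),T'(x)h\big)
\]
is locally Lipschitz. We have $T''=\eta w''\cdot(1,-1)$ and $H_a-H_b=-G_u$. Hence, by Lemma~\ref{lem:G}, its derivative along any line with direction $\tilde h$ is almost everywhere at most
\[
(1+2\eta)^2+\eta|G_u|/w(x)
\]
in absolute value. By \eqref{eq:G} and the Cauchy--Schwarz inequality,
\[
|G_u|\le2|b(x)|\le2\|x\|_2/\sqrt k\le2\sqrt J\,w(x).
\]
So $\mathbf A$ holds with $L=(1+2\eta)^2+2\eta\sqrt J$.

\emph{A close root.} We have $f_\xi(0)=c+r_1^2/2>0$, and
\[
f_\xi(r_1v)=c-r_1\Big(1-\frac2J\Big)+G\Big(-\frac{2r_1}J,\ r_1\Big(1-\frac1J\Big)-\eta\sqrt{1+r_1^2}\Big).
\]
This value does not depend on $k$ or $\xi$. As $J\to\infty$ and $\eta\to0$ it tends to $c-r_1-r_1^2<0$. Choose first $J$ large and then $\eta$ small, so that $f_\xi(r_1v)<0$ and $r_1\le\mu r/L$. Then the segment $[0,r_1v]$ contains a root, and (i) holds.

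\emph{Property (iii).} Fix $x$. If $b(x)<\eta w(x)$, then $f_\xi=f_0$ near $x$. The variable $b(x)$ is the centred sum of the independent variables $-x_{i\xi_i}/(2k)$. Their ranges have lengths $l_i\le\max_j|x_{ij}|/k$, so $\sum_i l_i^2\le\|x\|_2^2/k^2\le Jw(x)^2/k$. Therefore
\[
\Pr\{b(x)\ge\eta w(x)\}\le\exp(-2\eta^2n/J^2).
\]
Lemma~\ref{lem:hide} completes the proof.
\end{proof}

\subsection{The case $1<p<\infty$}

For $t,s\ge0$ put
\[
\nu_p(t,s)=
\begin{cases}
\big(\frac12|t+s|^p+\frac12|t-s|^p\big)^{1/p}, & 1<p<2,\\[1mm]
(t^p+s^p)^{1/p}, & 2\le p<\infty,
\end{cases}
\]
and define
\[
\Psi_p(r)=\max\{t+s^2/2:\ t,s\ge0,\ \nu_p(t,s)\le r\}.
\]
Note that $\Psi_p(r)\ge\max\{r,r^2/2\}$.

\begin{theorem}\label{thm:p}
Let $1<p<\infty$, $0<\eps<r$ and $\kappa=\min\{1,2-2/p\}$. There is $\beta=\beta(p,r,\eps)>0$ with the following property. For $n\ge2$ and every method with $N$ evaluations, there is a scalar equation in $\cP_p(r)$ with $n$ variables on which
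\[
\Pr\{V(\wh x)\le\Psi_p(r)-\eps\}\le(N+1)\exp(-\beta n^\kappa).
\]
\end{theorem}

\begin{proof}
Put $c=\Psi_p(r)-\eps/2$. Choose $t,s\ge0$ with $r_1=\nu_p(t,s)<r$ and $t+s^2/2>c$. Let $n=2k$, let $\xi$ be uniform on $\{-1,1\}^k$, and let $\mathbf 1\in\R^k$ be the vector of ones. Define
\begin{align*}
e&=n^{-1/p}(\mathbf 1,\mathbf 1), & v&=n^{-1/p}(\xi,-\xi) &&\text{if }p<2,\\
e&=k^{-1/p}(\mathbf 1,0), & v&=k^{-1/p}(0,\xi) &&\text{if }p\ge2 .
\end{align*}
These vectors are orthogonal and have unit $\ell_p$ norm, and $\|te+sv\|_p=r_1$. The functionals $a(x)=(e,x)/\|e\|_2^2$ and $b(x)=(v,x)/\|v\|_2^2$ have dual norm $1$. They satisfy $a(e)=b(v)=1$ and $a(v)=b(e)=0$.

Let $\psi(u)=\int_0^u\min\{\tau_+,s\}\,d\tau$. Then $0\le\psi'\le s$, the derivative $\psi'$ is $1$-Lipschitz, and $\psi(s)=s^2/2$. Set
\[
f_0=c-a,\qquad f_\xi=c-a-\psi(b-\eta w).
\]
Property (ii) follows from $a(x)\le\|x\|_p$. By \eqref{eq:w}, condition $\mathbf A$ holds with $L=(1+\eta)^2+s\eta$. Also $f_\xi'(x)e\le-1+s\eta$, so $\mathbf B$ holds with $\mu=1-s\eta$. Further, $f_\xi(0)=c>0$ and
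\[
f_\xi(te+sv)\le c-t-s^2/2+s\eta(1+r).
\]
For small $\eta=\eta(p,r,\eps)>0$ this is negative and $r_1\le\mu r/L$. Hence (i) holds.

For fixed $x$ we have $b(x)=\sum_i\xi_i\zeta_i$. Here $\zeta_i=n^{1/p-1}(x_i-x_{k+i})$ if $p<2$, and $\zeta_i=k^{1/p-1}x_{k+i}$ if $p\ge2$. In both cases
\[
\sum_i\zeta_i^2\le4n^{2/p-2}\|x\|_2^2\le4n^{-\kappa}w(x)^2 .
\]
Hence $\Pr\{b(x)\ge\eta w(x)\}\le\exp(-\eta^2n^\kappa/8)$. This gives (iii), and Lemma~\ref{lem:hide} applies.
\end{proof}

\subsection{The $\ell_1$ norm}

The next result shows that the degree of the polynomial in Theorem~\ref{thm:grid} has the right order.

\begin{theorem}\label{thm:l1}
Let $r>0$, let $1\le k<n$ be integers, and put $J=\lfloor(n-1)/k\rfloor$. For every method with $N$ evaluations, there is a scalar equation in $\cP_1(r)$ with $n$ variables on which
\[
\Pr\{V(\wh x)<r+r^2/(16k)\}\le(N+1)(4/J)^{k/2}.
\]
\end{theorem}

\begin{proof}
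Let $x'$ consist of the first $kJ$ coordinates of $x$, arranged in $k$ blocks of size $J$. Mark one position in each block, uniformly and independently. Let $y^\xi\in\R^{kJ}$ equal $r/k$ in the marked positions and zero elsewhere. Put $\rho=r/(2\sqrt k)$ and $c=r+\rho^2/4$. Define $\chi(\tau)=\rho^2/4-\tau^2/2$ for $0\le\tau\le\rho/2$, and $\chi(\tau)=\frac12(\rho-\tau)_+^2$ for $\tau\ge\rho/2$. Set
\[
f_0(x)=c-\sum_{i=1}^nx_i,\qquad f_\xi(x)=f_0(x)-\chi(\|x'-y^\xi\|_2).
\]
We have $|\chi''|\le1$ almost everywhere and $|\chi'(\tau)|\le\tau$. So $\nabla f_\xi$ is $1$-Lipschitz in the Euclidean norm, and hence from $\ell_1$ to $\ell_\infty$. Its last coordinate is $-1$, and $(y^\xi,0)$ is a root of norm $r$. This gives (i) with $L=\mu=1$, and (ii) is clear.

If two centres $y^\xi$ are within Euclidean distance $\rho$ of $x'$, their squared distance is at most $r^2/k$. So their marks agree in at least $k/2$ blocks. A random marking agrees with a fixed one in that many blocks with probability at most $2^kJ^{-k/2}$. This gives (iii), and Lemma~\ref{lem:hide} applies.
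\end{proof}

\subsection{Resulting formulas}

\begin{theorem}\label{thm:main}
Formulas \eqref{eq:three} and \eqref{eq:allp} hold for all $r>0$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:one}, from Theorem~\ref{thm:anch} with large $N$, and from Theorem~\ref{thm:grid} with large $k$. We know that $\Phi_1(r)\ge r$. Theorems~\ref{thm:inf} and~\ref{thm:p} give $\Phi_\infty(r)\ge r+r^2$ and $\Phi_p(r)\ge\Psi_p(r)$. It remains to estimate $\Psi_p$.

For $p=2$,
\[
\Psi_2(r)=\max_{0\le t\le r}\big(t+\tfrac12(r^2-t^2)\big)=r+\tfrac12(r-1)_+^2 .
\]
For other $p$ and $r\ge4$ we have $\Psi_p(r)\ge r^2/2\ge r+r^2/4$, which suffices. So let $r\le4$.

If $p>2$, take $s=(r^{p-1}/4)^{1/(p-2)}\le r$ and $t=(r^p-s^p)^{1/p}$. Then $t\ge r-s^p/r^{p-1}=r-s^2/4$. Hence $\Psi_p(r)\ge r+s^2/4$, as required.

If $p<2$, put $\sigma=p-1$. Only $r\in[\sigma,4]$ has to be considered. The formula for $\nu_p$ is smooth and even in $s$ for $|s|<t$, and $\nu_p(t,s)=t+\sigma s^2/(2t)+O(s^4)$. So for small $s$ the equation $\nu_p(t,s)=r$ has a solution $t=r-\sigma s^2/(2r)+O(s^4)$, uniformly in $r\in[\sigma,4]$. It follows that
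\[
\Psi_p(r)\ge r+\frac{r-\sigma}{8}\,s^2-Cs^4,\qquad 0\le s\le s_0,
\]
with $C,s_0>0$ depending only on $p$. Taking $s^2$ to be a sufficiently small multiple of $r-\sigma$ gives an excess of order $(r-\sigma)^2$.
\end{proof}

The same theorems, together with \eqref{eq:net}, describe the cost on both sides of the threshold.

\begin{corollary}
Let $p\in\{2,\infty\}$, and fix $R>r>0$. Consider the number of evaluations needed to achieve $V(\wh x)\le R$ on $\cP_p(r)$, either deterministically or with probability at least $1/2$. It is bounded independently of $n$ and $m$ if $R>\Phi_p(r)$, and it is $2^{\Theta(n)}$ if $R<\Phi_p(r)$.
\end{corollary}

\section{Distance reached by Newton method}\label{sec:newton}

The attainable distance grows at most quadratically in $r$. Method \eqref{eq:newton} with the basic step-size can end much farther away, and reducing the parameter $\theta$ does not help. Denote by $x^\infty$ the limit of \eqref{eq:newton}, \eqref{eq:theta} started at $x^0=0$.

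\begin{theorem}\label{thm:newton}
(a) Under $\mathbf A,\mathbf B$, for arbitrary norms and every $\theta\in(0,1]$, we have $\|x^\infty\|\le4e^{4d}$.

(b) For every $r\ge8$ there is a map $P:\R^4\to\R^2$ in $\cP_2(r)$, with the Euclidean norm in $\R^2$, such that $\|x^\infty\|\ge e^{r/4}$ for all $\theta\in(0,1]$.
\end{theorem}

\begin{proof}
(a) From $P(0)=-\int_0^1P'(\tau x^*)x^*d\tau$ we get $\|P(0)+P'(x)x^*\|\le d\|x\|+d^2/2$. Hence the system $P'(x)z=P(0)$ has a solution with
\begin{equation}\label{eq:z0}
\|z\|\le d+d^2/2+d\|x\| .
\end{equation}
Put
\[
\lambda_k=\prod_{i<k}(1-\alpha_i),\qquad e_k=P(x^k)-\lambda_kP(0),\qquad Z_k=1+d+d^2/2+d\|x^k\| ,
\]
and $Z=e^{2d}$. Let $k_0$ be the first index with $u_k\le1+Z^2/2$. We claim that for $k\le k_0$
\[
\|e_k\|\le\lambda_k(1-\lambda_k),\qquad Z_k\le e^{d(2-\lambda_k)} .
\]
Both estimates hold for $k=0$. Suppose they hold for some $k<k_0$. By \eqref{eq:z0} and $\mathbf B$, $\|z^k\|\le\lambda_kZ_k$. So the step has length at most $(\lambda_k-\lambda_{k+1})Z_k$, which gives the estimate for $Z_{k+1}$. Since $\alpha_k\le1/u_k$, we have $\alpha_kZ^2/2\le1-\alpha_k$. Hence
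\[
\|e_{k+1}\|\le(1-\alpha_k)\|e_k\|+\tfrac12\alpha_k^2\lambda_k^2Z^2
\le\lambda_{k+1}(1-\lambda_k)+\lambda_{k+1}(\lambda_k-\lambda_{k+1}),
\]
which proves the claim. Summing the step lengths gives $\|x^{k_0}\|\le Z$. By Lemma~\ref{lem:finish}, $\|x^\infty\|\le Z+2+Z^2\le4Z^2$.

(b) Write $x=(t,y,s,v)$ and put $T=r-4$. Define $\varphi$ by $\varphi(0)=0$ and $\varphi'(y)=1+2\ln(1+y_+/4)$. For a large parameter $K$ let
\[
P_1(x)=K(t-T)+s,\qquad P_2(x)=\varphi(y)-\tfrac12t(y+4)+v .
\]
The columns of $P'$ corresponding to $s,v$ form the identity matrix, so $\mathbf B$ holds. The function $\varphi'$ is $\frac12$-Lipschitz, and the Hessian of $ty/2$ has norm $\frac12$, so $\mathbf A$ holds. The point $(T,-4,0,4)$ is a solution of norm $\sqrt{T^2+32}\le r$.

We compare the iterates with the solution of a differential equation. Put $g=\varphi'(y)-t/2$ and
\[
A_K(x)=\begin{pmatrix}1&0&1/K&0\\-(y+4)/2&g&0&1\end{pmatrix}.
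\]
The columns corresponding to $t,v$ have determinant $1$. So on bounded sets the pseudoinverse $A_K^\dagger$ is bounded, and $A_K^\dagger=A_\infty^\dagger+O(1/K)$. The first column of $A_\infty^\dagger$ is the locally Lipschitz field
\[
W(x)=\Big(1,\ \frac{(y+4)g}{2(1+g^2)},\ 0,\ \frac{y+4}{2(1+g^2)}\Big).
\]
The solution of $\dot x=W(x)$, $x(0)=0$, is
\[
x(\tau)=\big(\tau,\ 4e^{\tau/4}-4,\ 0,\ 4e^{\tau/4}-4\big),
\]
because $g=1$ along this curve. For $r\ge8$ we have
\[
\|x(T)\|\ge4\sqrt2\,(e^{r/4-1}-1)>e^{r/4}.
\]
It suffices to show that $x^\infty=x(T)+O(1/K)$ uniformly in $\theta$.

Put $h_k=\alpha_k|P_1(x^k)|/K$ and $\delta_k=\alpha_k|P_2(x^k)|$. As $P_1$ is affine, $P_1(x^{k+1})=(1-\alpha_k)P_1(x^k)$, and $P_1(0)=-KT$. By \eqref{eq:theta} we have $h_k\le1/K$. Since $P_1(x^k)\to0$, we also have $\sum_kh_k=T$. The step $\Delta_k=x^{k+1}-x^k$ equals
\[
\Delta_k=A_K(x^k)^\dagger\big(h_k,\ -\alpha_kP_2(x^k)\big)^T .
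\]

Let $\Omega$ be the closed $1$-neighbourhood of the curve $x([0,T])$, and suppose that $x^0,\dots,x^{N-1}\in\Omega$. Below, $C$ and $C'$ depend only on $T$. For $k<N$,
\[
\|\Delta_k\|\le C(h_k+\delta_k),\qquad\|\Delta_k-h_kW(x^k)\|\le C(h_k/K+\delta_k).
\]
By \eqref{eq:taylor}, $|P_2(x^{k+1})|\le|P_2(x^k)|-\delta_k+\frac12\|\Delta_k\|^2$, and $P_2(0)=0$. So the sums $E_j=\sum_{k<j}\delta_k$ satisfy, for $j\le N$,
\[
E_{j+1}\le E_j+|P_2(x^j)|\le\tfrac12\sum_{k<j}\|\Delta_k\|^2\le C^2\big(T/K+E_j^2\big).
\]
If $K\ge4C^4T$, induction on $j$ gives $E_N\le2C^2T/K$.

Now let $\eps_k=\|x^k-x(h_0+\dots+h_{k-1})\|$. The field $W$ is Lipschitz on $\Omega$, and $\ddot x$ is bounded on $[0,T]$. Taking $C$ large enough to cover these two constants, we get
\[
\eps_{k+1}\le(1+Ch_k)\eps_k+C(h_k/K+\delta_k+h_k^2),\qquad k<N .
\]
It follows that $\eps_N\le Ce^{CT}(2T/K+E_N)\le C'/K$. If $K\ge C'$, then $x^N\in\Omega$. By induction the estimate holds for all $N$, and so $\|x^\infty-x(T)\|\le C'/K$.
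\end{proof}

The exponential growth depends on the step-size rule. Algorithm~3 of \cite{PT} uses $\alpha_k=\min\{1,u_k/\|z^k\|^2\}$. For this rule $u_{k+1}\le u_k-\alpha_ku_k/2$, so the trajectory after $x^1$ has length at most $2u_1$. Moreover $u_1\le\|z^0\|^2$, whether or not the first step is damped, and $\|z^0\|\le d+d^2/2$ by \eqref{eq:z0}. That method therefore ends within distance $O(d+d^4)$.

\section{Conclusions and future research}\label{sec:concl}

Under the global form of the assumptions of \cite{PT}, the closest solution cannot in general be found with polynomially many evaluations in $\ell_p$, $p>1$. We determined the best distance guarantee for the $\ell_1$, Euclidean and $\ell_\infty$ norms. For the last two it is approached by convex auxiliary problems followed by damped Newton steps. The $\ell_\infty$ norm is the worst of all norms in this respect.

The following questions remain open.
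\begin{enumerate}
\item For $p\notin\{1,2,\infty\}$ the excess $\Phi_p(r)-r$ is known only up to a factor depending on $p$. What is its exact value?
\item Our lower bounds concern evaluations of a black box. They do not apply to explicitly given quadratic systems, for which better guarantees may exist.
\item Can the $\ell_1$ guarantee be achieved with polynomial arithmetic cost when $m$ is large?
\item Which guarantees remain attainable when $L$ and $\mu$ are unknown?
\end{enumerate}

\end{document}
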